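# MAXIMAL MISE GAIN FROM NEGATIVE KERNEL MASS UNDER DENSITY SHAPE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a square integrable univariate density. At sample size $n$, the gain from negative kernel mass is the least MISE of a nonnegative kernel divided by the least MISE of a signed kernel, both kernels being chosen with knowledge of $f$. The largest possible gain is determined, up to absolute constants, from the shape of $f$ alone. For densities with at most $k$ concave up or concave down intervals, it is of order $k^{4/5}n^{1/5}$ when $3\le k\le n/(\log n)^{36}$. For densities with at most $k$ monotone intervals, it is of order $k^{2/3}n^{1/3}$ when $2\le k\le n/(\log n)^{36}$. In particular, it is of order $n^{1/3}$ for unimodal densities. For log-concave densities, it is of order $n^{1/5}(\log\log n)^{-4/5}$.

*Key words and phrases:* Negative kernel mass, optimal kernels, inflection points, unimodality, log-concavity, uncertainty principle.

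## 1. Introduction

A kernel is an even function $K$ in $L^1\cap L^2$ with integral 1. The observations $X_1,\dots,X_n$ are independent with square integrable density $f$, and $\mathrm{MISE}(K)$ is the mean integrated squared error of $\hat f(x)=(1/n)\sum_iK(x-X_i)$. Put

$$M_n(f)=\inf_K\mathrm{MISE}(K),\qquad M_n^+(f)=\inf_{K\ge0}\mathrm{MISE}(K),\qquad G_n(f)=M_n^+(f)/M_n(f).$$

The infima range over kernel shape as well as bandwidth. The *gain* $G_n(f)$ is therefore the improvement that is due to negative mass alone.

An exact formula for $M_n(f)$ is due to Watson and Leadbetter (1963). For a fixed smooth density, nonnegative kernels have MISE of order $n^{-4/5}$ at best. Signed kernels reach order $1/n$ when the characteristic function has bounded support, cf. Davis (1977), Ibragimov and Khas'minskii (1982) and Chacón et al. (2007). A gain of order $n^{1/5}$ is thus classical. At finite $n$, Marron and Wand (1992) and Glad et al. (2007) compare particular signed and nonnegative kernels at particular densities, and Hjort and Ushakov (1999) give upper bounds on MISE under quantitative smoothness assumptions. These results do not control the ratio $G_n(f)$ uniformly over a class defined only by shape.

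Sturgeon (1996) showed that negative side lobes move expected estimator mass out of the concave up region of $f$ and into its concave down region, and he studied how this makes higher order kernels effective at finite $n$. His description suggests that the number of such regions should limit what negative mass can accomplish. Three questions arise: (1) Does a count of the concave up and concave down intervals of $f$, or of its monotone intervals, bound the gain? (2) Are the resulting bounds attained? (3) What is the largest gain when concavity is imposed on $\log f$?

Question (1) is answered in Section 3. For $k\le n$, the gain is at most $Ck^{4/5}n^{1/5}$ if $f$ has $k$ concave up or concave down intervals, and at most $Ck^{2/3}n^{1/3}$ if it has $k$ monotone intervals. The constant is absolute, and jumps, poles and heavy tails are allowed. The uniform kernel already comes within these factors of the best signed kernel.

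Question (2) is answered in Section 4. Both bounds are attained, up to absolute constants, from $k=3$ and $k=2$ respectively up to $k=n/(\log n)^{36}$. So a unimodal density can have a gain of order $n^{1/3}$, although tuning the bandwidth of a fixed signed kernel never gains more than order $n^{1/5}$. One fixed unimodal density attains $n^{1/3}$ up to a logarithmic factor at all large $n$.

Question (3) is answered in Section 5. A log-concave density may have infinitely many inflection points, but the largest gain in this class is only of order $n^{1/5}(\log\log n)^{-4/5}$.

## 2. Preliminaries

The letters $c$ and $C$ denote positive absolute constants, unless a dependence is indicated, and $A\asymp B$ means $cB\le A\le CB$. The $L^2$ norm is $\|\cdot\|$, and $|E|$ is the measure of a set $E$. Write $\phi_u(t)=\int e^{itx}u(x)dx$ and $\Delta_su(x)=u(x+s)-u(x)$. The *spectrum* of $u$ is $\{t:\phi_u(t)\ne0\}$.

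DEFINITION 2.1. A square integrable density belongs to $\mathcal F_{1,k}$ if at most $k-1$ points cut the line into open intervals, called pieces, on each of which it is monotone. It belongs to $\mathcal F_{2,k}$ if it is instead convex or concave on each piece.

Thus $\mathcal F_{1,2}$ is the unimodal class, and $\mathcal F_{2,k}\subset\mathcal F_{1,2k}$.

DEFINITION 2.2. With $w=|\phi_f|^2$, put

$$N=\int\min(1,nw)\,dt,\qquad S=\{t:nw(t)\ge1\},\qquad b(K)=\|K*f-f\|.$$

Then $|S|\le N$ and $\int_{S^c}w\le N/n$. Also, $N$ is at most the measure of the spectrum of $f$.

PROPOSITION 2.1. *For every $f$ and $n$, and every kernel $K\ge0$,*

$$N/(24\pi)\le nM_n(f)\le N/(2\pi),\qquad \|f\|^2\le12nM_n(f),\tag{2.1}$$

$$\mathrm{MISE}(K)\le b(K)^2+\|K\|^2/n\le13\,\mathrm{MISE}(K).\tag{2.2}$$

*Replacing $f$ by a density $f_1$ changes each of $M_n$ and $M_n^+$ by at most $4\|f-f_1\|(\|f\|+\|f_1\|)$.*

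PROOF. By Parseval's identity,

$$\mathrm{MISE}(K)=b(K)^2+\frac{\|K\|^2-\|K*f\|^2}{n}=\frac1{2\pi}\int\Big[w(1-\phi_K)^2+\frac{1-w}{n}\phi_K^2\Big]dt.\tag{2.3}$$

Kernels are dense among the even functions in $L^2$. Pointwise minimization therefore gives the Watson–Leadbetter formula

$$2\pi nM_n(f)=\int\frac{nw(1-w)}{1+(n-1)w}\,dt.$$

The integrand lies between $\frac12(1-w)\min(1,nw)$ and $\min(1,nw)$. The sharp Hausdorff–Young inequality, Beckner (1975), followed by Hölder's inequality, gives

$$\frac1{2\pi}\int w^2\le\frac4{3\sqrt3}\|f\|_{4/3}^4\le\frac45\|f\|^2=\frac45\cdot\frac1{2\pi}\int w.$$

Hence $\int w\le5\int w(1-w)$. Since $w\le\min(1,nw)$,

$$N\le\int(1-w)\min(1,nw)+\int w\le6\int(1-w)\min(1,nw).$$

Together with $2\pi\|f\|^2\le N$, this proves (2.1). Inequality (2.2) follows from (2.1), (2.3) and $\|K*f\|\le\|f\|$.

The integrand in (2.3) is 4-Lipschitz in $w$ when $|\phi_K|\le1$. This covers nonnegative kernels and the pointwise minimizer, so the Cauchy–Schwarz inequality gives the last assertion. □

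Very wide uniform kernels show that $M_n^+(f)\le\|f\|^2$, so $1\le G_n(f)\le12n$. The gain is unchanged by translating or rescaling $f$.

PROPOSITION 2.2. *Let $K_r$ be the uniform kernel on $(-h,h)$, and let $\Omega(h)=\sup_{0<s\le h}\|\Delta_s^2f\|_1$. Then*

$$G_n(f)\le\mathrm{MISE}(K_r)/M_n(f)\le C\,[1+n\Omega(h)^2+1/(hN)].$$

PROOF. We have $K_r*f-f=(2h)^{-1}\int_0^h\Delta_s^2f(\cdot-s)\,ds$. The transform of this function is bounded in modulus by $\Omega(h)$ and also by $2|\phi_f|$. Using the first bound on $S$ and the second off $S$ gives $b(K_r)^2\le N\Omega(h)^2+N/n$. Since $\|K_r\|^2=1/(2h)$, Proposition 2.1 gives the result. □

## 3. Gain limits for densities with $k$ pieces

When $f$ has few pieces, its differences telescope, so their $L^1$ norms are controlled by integrals over a few short intervals. When $N$ is small, such integrals are small. The latter fact is the elementary uncertainty principle, cf. Donoho and Stark (1989), and it does not require $S$ to be an interval.

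PROPOSITION 3.1. *Let $j\in\{1,2\}$, $k\le n$ and $f\in\mathcal F_{j,k}$. Then*

$$G_n(f)\le C\,k^{2j/(2j+1)}\,n^{1/(2j+1)}.$$

*The same bound holds for $\mathrm{MISE}(K_r)/M_n(f)$ at a suitable bandwidth.*

PROOF. Put $y=(k/n)^{1/(2j+1)}\le1$ and $h=y/(kN)$. Fix $0<s\le h$, and write

$$u_\nu=\Delta_s^\nu f,\qquad m(u)=\sup_x\int_x^{x+s}|u|.$$

Let $1\le\nu\le j$. Use the monotone pieces of $f$ if $\nu=1$, and its convex or concave pieces if $\nu=2$. The points $x$ for which $[x,x+\nu s]$ lies in one piece form at most $2k$ intervals. On each such interval $(\alpha,\beta)$, the function $u_\nu$ has constant sign, so

$$\int_\alpha^\beta|u_\nu|=\Big|\int_\beta^{\beta+s}u_{\nu-1}-\int_\alpha^{\alpha+s}u_{\nu-1}\Big|\le2m(u_{\nu-1}),$$

where an infinite endpoint contributes zero. The remaining points are covered by at most $2k$ intervals of length $s$, and each contributes at most $2m(u_{\nu-1})$. Thus

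$$\|u_\nu\|_1\le8k\,m(u_{\nu-1}).\tag{3.1}$$

Split $u_{\nu-1}$ into its frequencies in $S$ and those outside $S$. The first part is bounded by $N\|u_{\nu-1}\|_1$, and the second has $L^2$ norm at most $2(N/n)^{1/2}$. Hence

$$m(u_{\nu-1})\le sN\|u_{\nu-1}\|_1+2(sN/n)^{1/2}.\tag{3.2}$$

Since $ksN\le y$ and $ky/n=y^{2j+2}$, inequalities (3.1) and (3.2) give

$$\|u_\nu\|_1\le8y\|u_{\nu-1}\|_1+16y^{j+1}.$$

Starting from $\|u_0\|_1=1$, we get $\|u_j\|_1\le Cy^j$. As $\|u_2\|_1\le2\|u_1\|_1$, it follows that $\Omega(h)\le Cy^j$ for both values of $j$. Now apply Proposition 2.2, noting that $1/(hN)=k/y=ny^{2j}\ge1$. □

For comparison, a signed kernel of fixed shape is subject to the classical order $n^{1/5}$ at every density.

PROPOSITION 3.2. *Let $K$ be a kernel and $K_h(x)=K(x/h)/h$. For all $f$, $n$ and $h$,*

$$M_n^+(f)\le C(K)\,n^{1/5}\,\mathrm{MISE}(K_h).$$

PROOF. Constants here depend on $K$. Write $R=\mathrm{MISE}(K_h)$, and choose $t_0$ so that $|\phi_K(t)|\le1/2$ for $|t|\ge t_0$. By (2.3), $\int_{|t|\ge t_0/h}w\le8\pi R$. By (2.1), (2.3) and $\|K_h*f\|\le\|K\|_1\|f\|$, we also have $1/(nh)\le CR$.

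The uniform kernel of half-width $h_1=hn^{-1/5}$ satisfies $|1-\phi_{K_r}(t)|\le\min(2,h_1^2t^2)$. Its MISE is therefore at most $C[h_1^4h^{-5}+R+1/(nh_1)]\le Cn^{1/5}R$. □

## 4. Attainment of the gain limits

A spectrum of bounded measure gives $M_n(f)\le C/n$, wherever that spectrum is located. A nonnegative kernel is more restricted. If it nearly preserves a band in every octave up to frequency $T$, then most of its mass lies within $1/T$ of the origin.

PROPOSITION 4.1. *Let $\tau\ge1$, $T=2^J\tau$ and $T_i=2^{-i}T$ for $0\le i\le J$. Suppose that $|\phi_f|\ge a_i>0$ on a set $E_i\subset[T_i,2T_i]$ of positive measure, and put*

$$\Lambda=\sum_{i=0}^Ja_i^{-1}\min(1,|E_i|)^{-5/2}.$$

*Then*

$$M_n^+(f)\ge c(\tau)\min\Big\{\Lambda^{-2},\ T/n+(a_0^2|E_0|)^{1/5}(T/n)^{4/5}\Big\}.\tag{4.1}$$

PROOF. Constants here depend on $\tau$. Let $Z$ have density $K\ge0$, and put $b=b(K)$ and $\omega(t)=1-\phi_K(t)=E(1-\cos tZ)$. By the Cauchy–Schwarz inequality,

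$$\int_{E_i}\omega\le(2\pi|E_i|)^{1/2}\,b/a_i.\tag{4.2}$$

If $1\le T_i|x|\le2$ and $t\in E_i$, then $1\le|tx|\le4$, so $1-\cos tx\ge1-\cos1$. Thus (4.2) gives

$$P(1\le T_i|Z|\le2)\le Cb\,a_i^{-1}|E_i|^{-1/2}.$$

Next let $|x|\ge1/\tau$ and $0<\theta\le1$. The $t$ in $[\tau,2\tau]$ for which $tx$ is within $\theta$ of $2\pi\mathbb Z$ have measure at most $5\tau\theta$. Taking $\theta=|E_J|/(10\tau)$ shows that $\int_{E_J}(1-\cos tx)dt\ge c|E_J|^3$. So (4.2) also gives

$$P(|Z|\ge1/\tau)\le Cb\,a_J^{-1}|E_J|^{-5/2}.$$

Adding these bounds, $P(|Z|\ge1/T)\le Cb\Lambda$. If this probability exceeds $1/2$, then $\mathrm{MISE}(K)\ge b^2\ge c\Lambda^{-2}$.

Otherwise, the inequality $P(|Z|\le\delta)\le(2\delta)^{1/2}\|K\|$ gives $\|K\|^2\ge T/8$. With $\delta=1/(32\|K\|^2)$, it also gives $P(\delta<|Z|<1/T)\ge1/4$. Hence $\omega\ge cT^2\delta^2$ on $E_0$, and

$$b^2\ge c\,a_0^2|E_0|\,T^4\|K\|^{-8}.$$

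Insert these two bounds in (2.2) and minimize over $\|K\|$. □

DEFINITION 4.1. Let $q_0$ be the square of a nonzero even real Schwartz function with spectrum in $[-1/2,1/2]$. Let $q$ be the density proportional to $\int_{|x|}^\infty yq_0(y)dy$, and let $g$ be the convolution of $q$ with the standard Cauchy density.

Since $q'$ is a negative multiple of $xq_0$, the density $q$ is positive, even, unimodal and Schwartz, with spectrum in $[-1,1]$. A convolution of even unimodal densities is even and unimodal, so $g$ has these two properties. Its spectrum lies in $[-1,1]$, and

$$g\asymp(1+x^2)^{-1},\qquad |g^{(\nu)}|\le C(1+|x|)^{-2-\nu}\quad(\nu\le3),\qquad g''\ge x^{-4}\ \text{ for large }|x|.$$

Next we need a density that oscillates at frequency $\kappa$, has a spectrum of bounded measure, and has only $O(\kappa)$ inflection points. The oscillation cannot be cut off in the tails without enlarging the spectrum. Instead, its tails will be covered by successively slower and wider oscillations.

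PROPOSITION 4.2. *There is an absolute $\kappa_*\ge4$ such that, for each $\kappa\ge\kappa_*$, some smooth density $p=p_\kappa$ has the following properties:*

(i) *$p''$ has at most $C\kappa$ zeros.*

(ii) *The spectrum of $p$ lies in $[-2\kappa,2\kappa]$ and has measure at most 10.*

(iii) *$|\phi_p|\ge c$ on $[\kappa,\kappa+c]$.*

(iv) *$g/2\le p\le2g$ and $|p'|\le C\kappa g$.*

PROOF. Fix $\tau_0\ge4$ with $\tau_0^2\min_{[-1,1]}q\ge2\|q''\|_\infty$. Put $t_m=4^{-m}\kappa$, and let $M$ be the largest index with $t_M\ge\tau_0$. Take $\kappa_*\geq\tau_0$ large enough that $g''\ge x^{-4}$ for $|x|\ge2^M$. Define

$$\psi_m(x)=16^{-m}q(2^{-m}x)e^{it_mx},\qquad W=Ag+\sum_{m=0}^M(A_m\operatorname{Re}\psi_m+B_m\operatorname{Im}\psi_m),$$

where $A$, $A_m$ and $B_m$ are independent standard normal variables. For $\nu\le3$,

$$|\psi_m^{(\nu)}(x)|\le C\,16^{-m}t_m^\nu(1+2^{-m}|x|)^{-12}.\tag{4.3}$$

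Let $D_0=[-1,1]$ and $D_m=\{2^{m-1}<|x|\le2^m\}$ for $1\le m\le M$. On $D_m$, the choice of $\tau_0$ gives

$$(\operatorname{Var}W'')^{1/2}\ge|\psi_m''|\ge c\,16^{-m}t_m^2,$$

while (4.3) gives

$$(\operatorname{Var}W''')^{1/2}\le|g'''|+C\kappa^3\sum_{l\ge0}2^{-10l}\min(1,2^{12(l-m)})\le C\,16^{-m}t_m^3.$$

By the Kac–Rice formula, cf. Edelman and Kostlan (1995), the expected number of zeros of $W''$ in $[-2^M,2^M]$ is at most

$$\frac1\pi\int_{-2^M}^{2^M}\Big(\frac{\operatorname{Var}W'''}{\operatorname{Var}W''}\Big)^{1/2}dx\le C\sum_m2^mt_m\le C\kappa.\tag{4.4}$$

Put $R_m=(A_m^2+B_m^2)^{1/2}$ and $Y=\sum_m(4^{-m}+16^{m-M})R_m$. Then $EY\le4$, so $P(Y\le16,\ R_0\ge1)\ge e^{-1/2}-1/4>1/3$. Inequality (4.3) and $\kappa\le C4^M$ imply

$$|\psi_m|+|\psi_m'|/\kappa\le C4^{-m}g\ \text{ everywhere},\qquad |\psi_m''|\le C16^{m-M}x^{-4}\ \text{ for }|x|\ge2^M.$$

Take a sufficiently large absolute constant $A_*$. On the event

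$$\{Y\le16,\ R_0\ge1,\ A_*\le A\le A_*+1\},$$

the function $p=W/A$ then satisfies (iv), and $p''>0$ for $|x|\ge2^M$. This event has probability at least $c$. By (4.4), it contains an outcome at which (i) also holds.

The spectrum of $p$ lies in $[-1,1]$ together with the intervals $\pm[t_m-2^{-m},t_m+2^{-m}]$. This proves (ii), and $\int p=1$ because the latter intervals avoid 0. On $[\kappa,\kappa+1]$ we have $|\phi_p(t)|=R_0|\phi_q(t-\kappa)|/(2A)$, which proves (iii). □

Higher frequencies can be added without creating any new mode.

PROPOSITION 4.3. *Let $(p,\kappa)$ be either $(p_\kappa,\kappa)$ or $(g,1)$. There is an absolute $C_0>4$ such that, for $T\ge C_0\kappa$, some density $p^{[T]}$ has derivative*

$$p'(x)\,(1+\tfrac12\cos Tx).$$

*Its spectrum lies in the union of the spectrum of $p$ and the translates of that spectrum by $\pm T$. Its transform has modulus at least $c\kappa/T$ on an interval of length $c$ in $[T,2T]$.*

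PROOF. Choose a real Schwartz function $\chi$ with $\phi_\chi(t)=i/t$ for $1/2\le|t|\le2$. Put

$$v=\tfrac12\,\chi(T\,\cdot)*[\,p'\cos(T\,\cdot)\,].$$

Taking transforms shows that $v'=\frac12p'\cos Tx$ and $\int v=0$. Since $|p'|\le C\kappa g$ and $g(x-y)\le C(1+y^2)g(x)$, we have $|v|\le C\kappa g/T$. So $p^{[T]}=p+v$ is a density when $C_0$ is large, and its spectrum is as stated.

For $0\le s\le2\kappa$, its transform at $T+s$ has modulus $s|\phi_p(s)|/[4(T+s)]$. Use Proposition 4.2(iii) if $p=p_\kappa$, and continuity of $\phi_g$ at 0 if $p=g$. □

PROPOSITION 4.4. *Let $j\in\{1,2\}$, $n\ge3$ and $j+1\le k\le n/(\log n)^{36}$. Then*

$$\sup_{f\in\mathcal F_{j,k}}G_n(f)\asymp k^{2j/(2j+1)}\,n^{1/(2j+1)}.$$

PROOF. The upper bound is Proposition 3.1. For the lower bound, it suffices to find $f\in\mathcal F_{j,k}$ with

$$M_n(f)\le C/n,\qquad M_n^+(f)\ge c\,(k/n)^{2j/(2j+1)}.\tag{4.5}$$

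Fix $\tau=\max(\kappa_*,C_0)$ and use the notation of Proposition 4.1. Let $\ell_i=(i+1)^2$. Let $\alpha_0,\dots,\alpha_J$ be proportional to $1/\ell_i$ with sum 1, so that $\alpha_i\ge1/(2\ell_i)$. The density will be assembled from the components

$$\alpha_i\,\ell_i^{-1}F_i(x/\ell_i),\qquad0\le i\le J,\tag{4.6}$$

where each $F_i$ comes from Proposition 4.2 or 4.3. Their spectra have total measure at most $30\sum_i\ell_i^{-1}\le60$.

*Assembly.* Suppose the components are collected into summands $f_1,\dots,f_R$. Suppose also that, for each $i$, some summand has a transform of modulus at least $2a_i$ on an interval $I_i\subset[T_i,2T_i]$ of length $c/\ell_i$. Put $f^D(x)=\sum_sf_s(x-D^s)$.

Let $t$ be uniform on $I_i$. By the Riemann–Lebesgue lemma, $(t,e^{itD},\dots,e^{itD^R})$ converges in law, as $D\to\infty$, to $(t,z_1,\dots,z_R)$, where the $z_s$ are uniform on the circle and all coordinates are independent. Reversing the sign of the relevant $z_s$ shows that the open event $|\sum_sz_s\phi_{f_s}(t)|>a_i$ has probability at least $1/2$. Hence, for all large $D$, the density $f^D$ satisfies (4.1) with $|E_i|=|I_i|/3$. It also satisfies $M_n(f^D)\le C/n$.

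Now replace each $f_s$ by $(f_s-\delta)_+$, renormalized to its original mass. As $\delta\to0$, the change in $L^2$ tends to zero uniformly in $D$. By Proposition 2.1, both bounds survive, up to a factor 2, for some $\delta>0$. The new summands have bounded supports, which lie in disjoint intervals for large $D$. The number of monotone pieces of the resulting density is at most the total for the $f_s$. The number of convex or concave pieces is at most three times the corresponding total.

*The case $j=2$.* Let $c_1$ be a small absolute constant, and first suppose that $c_1k\ge\tau$. Choose $J$ with $c_1k/2<T\le c_1k$. Take $F_i=p_{\ell_iT_i}$, and make each component a separate summand. The number of pieces is at most $C\sum_i\ell_iT_i\le CT$, which is at most $k$ for small $c_1$. We may take $a_i=c/\ell_i$, so

$$\Lambda\le C(J+1)^8\le C(\log n)^8,\qquad a_0^2|E_0|\ge c.$$

In the stated range of $k$, we have $\Lambda^{-2}\ge c(k/n)^{4/5}$. Thus (4.1) gives (4.5).

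For $3\le k<\tau/c_1$, one fixed density suffices. Put $\sigma^2=\int x^2q$. The function $(x^2-\sigma^2)q(x)$ has vanishing moments of orders 0 and 1, so it is the second derivative of a Schwartz function with spectrum in $[-1,1]$. That function is convex on both tails and concave on $(-\sigma,\sigma)$. It vanishes at infinity, and is therefore positive. Normalize it to a density, and rescale so that $|\phi_f|\ge1/2$ on $[\tau,2\tau]$. Then $f\in\mathcal F_{2,3}$, and (2.1) and (4.1) with $J=0$ give (4.5).

*The case $j=1$.* Choose $J$ with $T\asymp k^{2/3}n^{1/3}$, and put $\kappa_i=c_1k/\ell_i$, where $c_1\le1$ is again small. Take

$$F_i=\begin{cases}p_{\ell_iT_i}&\text{if }\kappa_i\ge\kappa_*\text{ and }\ell_iT_i<C_0\kappa_i,\\[2pt] p_{\kappa_i}^{[\ell_iT_i]}&\text{if }\kappa_i\ge\kappa_*\text{ and }\ell_iT_i\ge C_0\kappa_i,\\[2pt] g^{[\ell_iT_i]}&\text{if }\kappa_i<\kappa_*.\end{cases}$$

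Each component of the first two kinds is a separate summand, with at most $C\kappa_i$ monotone pieces. All components of the third kind are added into one summand, which is even and unimodal. Their bands near the frequencies $T_i$ are disjoint from one another and from $[-1,1]$, so no cancellation occurs there.

If only the third kind occurs, the assembled density has two pieces. Otherwise $k\ge4$, and the number of pieces is at most $2+Cc_1k\le k$ for small $c_1$.

In all three cases $|\phi_{F_i}|\ge c\min\{1,k/(\ell_i^2T_i)\}$ on an interval of length $c$ in $[\ell_iT_i,2\ell_iT_i]$. For the third kind, this uses $k/\ell_i<\kappa_*/c_1$. We may therefore take $a_i=c\ell_i^{-3}\min(1,k/T_i)$, and

$$\Lambda\le C\sum_{i=0}^J(i+1)^{11}\max(1,T_i/k)\le C[(J+1)^{12}+T/k]\le CT/k.$$

The last step uses $T/k\asymp(n/k)^{1/3}\ge(\log n)^{12}$. Now (4.1) gives $M_n^+(f)\ge c\min(k^2/T^2,T/n)\ge c(k/n)^{2/3}$, which is (4.5). □

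COROLLARY 4.1. *For all $n\ge1$, the supremum of $G_n(f)$ over square integrable unimodal densities is of order $n^{1/3}$. This remains true over even unimodal $C^\infty$ densities with bounded support.*

PROOF. Bounded values of $n$ are covered by $1\le G_n\le12n$. For $k=2$, the density constructed above is even after a translation, is unimodal, and has bounded support. Convolve it with a sufficiently narrow even unimodal $C^\infty$ density of bounded support, and use Proposition 2.1. □

These densities depend on $n$, but the exponent $1/3$ does not require such dependence.

COROLLARY 4.2. *There is one even unimodal $C^1$ density $f$ such that $G_n(f)\ge cn^{1/3}(\log n)^{-6}$ for all large $n$.*

PROOF. Sum the components (4.6) over all $i\ge0$, with $\alpha_i=6/(\pi^2\ell_i)$ and $F_i=g^{[\ell_i2^i\tau]}$. The series and its derivative converge uniformly. The spectrum has finite measure, so $M_n(f)\le C/n$.

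For any $J$, Proposition 4.1 applies to the first $J+1$ bands, taken in reverse order, with $|E_i|\ge c(J+1)^{-2}$ and $a_i\ge c(J+1)^{-4}/T_i$. Hence $\Lambda\le C(J+1)^9T$. Take $T\asymp n^{1/3}(\log n)^{-6}$ in (4.1). □

## 5. Maximal gain in the log-concave case

Put $L=\log\log n$. A log-concave density has exponentially decaying tails, so its transform is analytic in a strip and cannot become small too quickly. This is used through the following form of the classical two-constants theorem.

DEFINITION 5.1. For $\rho\ge0$,

$$\mu(\rho)=\int_{|v|\ge\rho}\frac{\sin(\pi/20)}{2[\cosh\pi v-\cos(\pi/20)]}\,dv.$$

This function is continuous and decreasing, with $\mu(0)=19/20$ and $\mu(\rho)\ge ce^{-\pi\rho}$.

PROPOSITION 5.1. *Suppose that $\Phi(z)=\int e^{z(x-x_0)}f(x)dx$ converges and is bounded in modulus by $D\ge1$ on the strip $0\le\operatorname{Re}z\le\lambda/2$. Then*

$$\Phi(\lambda/40)\le D\,n^{-\mu(N/\lambda)/2}.$$

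PROOF. In the variable $v=2t/\lambda$, the integrand in Definition 5.1 is the density of harmonic measure on the imaginary axis, seen from $\lambda/40$, cf. Widder (1961). It decreases in $|v|$, and $|S|\le N$. So $\{it:t\notin S\}$ has harmonic measure at least $\mu(N/\lambda)$. On that set $|\Phi|\le n^{-1/2}$. The result follows because $\log|\Phi|$ is subharmonic and bounded above. □

PROPOSITION 5.2. *For $n\ge16$, every log-concave density satisfies $G_n(f)\le Cn^{1/5}L^{-4/5}$.*

PROOF. We may take $n$ large. Convolution with a narrow normal density preserves log-concavity. By Proposition 2.1 and rescaling, we may thus assume that $f=e^{-V}$ is smooth and positive with maximum 1. Define

$$\eta(\lambda)=\sup\{f(x):|V'(x)|\ge\lambda\},\qquad Q(h)=\int_0^{1/h}\eta(\lambda)\,d\lambda,$$

where an empty supremum is 0. The function $\eta$ is nonincreasing and at most 1.

*Reduction to $Q$.* Log-concavity gives $\Delta_s^2f\le(\Delta_{2s}\sqrt f)^2$ pointwise. Since $\int\Delta_s^2f=0$, it follows that $\|\Delta_s^2f\|_1\le2\|\Delta_{2s}\sqrt f\|^2$.

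Let $s\le h$ and $\eta_0=\eta(1/h)\le hQ(h)$. Write $\sqrt f=v_1+v_2$, where $v_2=\min(\sqrt f,\sqrt{\eta_0})$. As $v_2$ is unimodal, $\|\Delta_{2s}v_2\|^2\le4h\eta_0\le4h^2Q(h)$. Also,

$$\|\Delta_{2s}v_1\|^2\le h^2\int_{f>\eta_0}|V'||f'|\le h^2\int_0^{1/h}\!\!\int_{|V'|\ge\lambda}|f'|\,dx\,d\lambda\le2h^2Q(h),$$

because $\{|V'|\ge\lambda\}$ consists of at most two half-lines. So $\Omega(h)\le Ch^2Q(h)$, and Proposition 2.2 gives

$$G_n(f)\le C\,[1+nh^4Q(h)^2+1/(hN)].\tag{5.1}$$

*A lower bound on $N$.* Let $x_0$ be a mode, and suppose $f(x)=e^{-a}$ with $a>0$. Log-concavity gives $1\ge|x-x_0|(1-e^{-a})/a$, so $|x-x_0|\le1+a$. Thus $f(x)\le e^{1-|x-x_0|}$. Proposition 5.1 applies with $\lambda=1$ and $D=4e$, while $\Phi(1/40)\ge c$ by Jensen's inequality. Hence $\mu(N)\le C/\log n$, and for large $n$,

$$N\ge L/4.\tag{5.2}$$

*An upper bound on $\eta$.* Now let $\lambda\ge4$, let $x_0$ be any point with $V'(x_0)\ge\lambda$, and put $\xi=f(x_0)$. For $x\ge x_0$ we have $f(x)\le\xi e^{-\lambda(x-x_0)}$, so Proposition 5.1 applies with $D=2$.

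If $f(x_0-1/\lambda)<\xi/e$, log-concavity would make the mass of each of the three intervals cut by $x_0-1/\lambda$ and $x_0$ at most $1/\lambda$. This is impossible. Hence $f\ge\xi/e$ on $[x_0-1/\lambda,x_0]$, and $\Phi(\lambda/40)\ge\xi/(3\lambda)$. Points with $V'\le-\lambda$ are handled by reflection. Therefore

$$\eta(\lambda)\le6\lambda\,n^{-\mu(N/\lambda)/2},\qquad\lambda\ge4.\tag{5.3}$$

By (5.2), $16N/L\ge4$. For $\lambda\ge16N/L$, inequality (5.3) gives $\eta(\lambda)\le6\lambda\exp(-c\sqrt{\log n})$. Choose $C_1\ge1$ with $\mu(1/C_1)\ge9/10$. For $\lambda\ge C_1N$, it gives $\eta(\lambda)\le6\lambda n^{-9/20}$. Consequently,

$$Q(h)\le\min\{C_1N,\ 16N/L+CN^2e^{-c\sqrt{\log n}}\}+3n^{-9/20}h^{-2}.\tag{5.4}$$

*Choice of bandwidth.* Suppose that $N\le n^{1/4}$. Put $\beta=N/L$ if $N\le L^2$, and $\beta=N$ otherwise. Take $h=(nN\beta^2)^{-1/5}$. The last term of (5.4) equals $3n^{-1/20}N^{2/5}\beta^{4/5}$, and in both cases (5.2) and (5.4) give $Q(h)\le C\beta$. In both cases we also have $\beta/N^2\le4/L^2$. Thus (5.1) gives

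$$G_n(f)\le C\,[1+n^{1/5}(\beta/N^2)^{2/5}]\le Cn^{1/5}L^{-4/5}.$$

If $N>n^{1/4}$, use $Q(h)\le1/h$ and $h=(nN)^{-1/3}$. Then (5.1) gives $G_n(f)\le C[1+n^{1/3}N^{-2/3}]\le Cn^{1/6}$. □

The matching example has exponential tails and a corner at its mode, rounded at scale $1/L$.

PROPOSITION 5.3. *For each $n\ge16$, some log-concave density satisfies $G_n(f)\ge cn^{1/5}L^{-4/5}$.*

PROOF. Again take $n$ large. Let $V_0(x)=(1+x^2)^{1/2}$ and $V(x)=|x|+V_0(x)$, and let $u$ be the density proportional to $e^{-V}$.

Define the even real function $\gamma_0$ by $\phi_{\gamma_0}(t)=\exp[-\cosh(t/2)]$. Then $\gamma_0(0)>0$. Shifting the inversion contour to $\operatorname{Im}t=\pm2$ gives $|\gamma_0(x)|\le Ce^{-2|x|}$. With $c_L\asymp1$ chosen to make $\gamma$ a density, put

$$\gamma(x)=c_L\,Lq(Lx)\,\gamma_0(x)^2,\qquad f=u*\gamma.$$

*Log-concavity.* By symmetry, it suffices to consider $x\ge0$. Let $Y$ have density $\rho_x(y)=u(x-y)\gamma(y)/f(x)$. Since $V$ is 2-Lipschitz, $f/u\to1$ uniformly as $L\to\infty$, and

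$$\tfrac12e^{-2|y|}\gamma(y)\le\rho_x(y)\le2e^{2|y|}\gamma(y)\le CLq(Ly).\tag{5.5}$$

In the sense of distributions, $u''=(V'^2-V_0'')u-2u(0)\delta_0$. Therefore

$$-(\log f)''(x)=2\rho_x(x)+EV_0''(x-Y)-\operatorname{Var}V'(x-Y).$$

We have $V_0''(x)\asymp(1+x)^{-3}$ and $|V_0'(x-y)-V_0'(x)|\le C|y|(1+|y|)^3V_0''(x)$. By (5.5), $EV_0''(x-Y)\ge c(1+x)^{-3}$, while

$$\operatorname{Var}V'(x-Y)\le8P(Y>x)+2E[V_0'(x-Y)-V_0'(x)]^2\le\frac C{(1+Lx)^3}+\frac{C}{L^2(1+x)^3}.$$

For large $L$, it follows that

$$-(\log f)''(x)\ge2\rho_x(x)+c(1+x)^{-3}-C(1+Lx)^{-3}.$$

Take a large absolute $C_2$. If $x\ge C_2/L$, the second term exceeds the third, because $(1+x)/(1+Lx)\le1/C_2+1/L$. If $x\le C_2/L$, the first term exceeds the third, because (5.5) and $q>0$ give $\rho_x(x)\ge cL$. So $f$ is log-concave.

*Signed kernels.* The convolution formula bounds the transform of $\gamma_0^2$ by $C\exp[-\cosh(t/4)]$. The spectrum of $q(L\,\cdot)$ lies in $[-L,L]$. Hence, for $|t|\ge9L$,

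$$|\phi_\gamma(t)|\le C\int_{|s|\ge8L}e^{-\cosh(s/4)}ds\le n^{-1/2},$$

since $\cosh2L\ge(\log n)^2/2$. Thus $N\le18L+\int|\phi_u|^2$, and $M_n(f)\le CL/n$.

*Nonnegative kernels.* The formula for $u''$ gives $t^2\phi_u(t)\to2u(0)$ as $t\to\infty$. The variance of $\gamma$ is at most $C/L^2$, so $\phi_\gamma\ge1/2$ on $[0,cL]$. Thus $|\phi_f(t)|\ge ct^{-2}$ on $[\tau,cL]$ for an absolute $\tau\ge1$.

Apply Proposition 4.1 with $T\asymp L$, $E_i=[T_i,2T_i]$ and $a_i=cT_i^{-2}$. Then $\Lambda\le CL^2$, and $M_n^+(f)\ge cL^{1/5}n^{-4/5}$. Division by $M_n(f)$ completes the proof. □

COROLLARY 5.1. *For $n\ge16$, the supremum of $G_n(f)$ over log-concave densities is of order $n^{1/5}(\log\log n)^{-4/5}$.*

So a fixed bound on the number of concave up and concave down intervals holds negative mass to the classical gain $n^{1/5}$, uniformly in $f$, whereas a fixed bound on the number of modes does not. A unimodal density can carry rapid changes of curvature on frequency bands of bounded total width. A signed kernel can retain just those bands. A nonnegative kernel can retain them all only by becoming narrow, at a much greater cost in variance.

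These comparisons concern kernels chosen with knowledge of $f$, and no data-driven choice is analyzed. The exponent 36 in Proposition 4.4 has not been optimized. For larger $k$, monotonicity in $k$ and the bound $G_n\le12n$ determine the largest gain only up to a power of $\log n$. The limiting constants in Corollaries 4.1 and 5.1, if they exist, are also left open.
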